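# A Sharp Comparison of Simple and Permutation-Invariant Oracles via χ²-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn from many parallel tasks are usually judged against an oracle that handles each task separately. A more demanding oracle may use all the data for every decision, as long as it ignores the order of the tasks. How much weaker the first oracle can be is a question going back to Robbins (1951) and Hannan and Robbins (1955). The best general bound known is exponential in the χ²-capacity of the model and also requires a finite χ²-diameter.

We determine the worst-case gap up to absolute constants. For arbitrary distributions $P_1,\dots,P_n$, the information that the stronger oracle gains, summed over all tasks, is $O(\chi)$, where $\chi$ is the χ²-information of a single observation. The gap in total risk is therefore $O(\sqrt{n\chi})$ for bounded losses, and $O(\chi)$ for squared loss with bounded parameters. None of these three bounds can be improved. For Gaussian means in $[-h,h]$ under squared loss, the worst-case gap has exact order $\min\{h^4,\,h^2,\,h\sqrt{\log(e+n/h)},\,n\}$.

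Our general bounds need no assumption on the model. Their main ingredient is a determinant formula, accurate to $O(1+\chi)$ at every sample size, for the divergence between a permutation mixture and its i.i.d. approximation.

## 1 Introduction

A learner often faces many instances of one task at once: it denoises $n$ measurements, labels a batch of $n$ points, or estimates the probabilities of $n$ words. Empirical Bayes methods let these instances inform each other. Their guarantees are regret bounds against an oracle that knows the $n$ unknown parameters, but does not know which parameter belongs to which instance [10, 14, 16].

Two such oracles are in use. The *simple* oracle applies one function to each observation. It has a closed form, and most regret bounds refer to it. However, the learner itself uses all observations for every decision, so the simple oracle's risk is not a lower bound on the learner's. The *permutation-invariant* oracle is the best rule whose outputs are reordered whenever its inputs are. It does give a lower bound for every learner with this symmetry, but it is defined through ratios of permanents and is hard to analyze. Denoting their total risks by $r^{S}\ge r^{PI}$, one would like to know the size of $r^{S}-r^{PI}$.

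Hannan and Robbins [7] showed that the gap is $o(n)$ for a model with two distributions. Greenshtein and Ritov [3] obtained $O(1)$ for squared loss, under conditions on likelihood ratios and with a model-dependent constant. To our knowledge, the strongest general result is that of Han and Niles-Weed [4, Corollary 1.7]. For a loss in $[0,1]$ it reads

$$
r^{S}-r^{PI}\le \sqrt{6n\,\mathsf D_{\chi^2}\,(e\Delta_{H^2})^{3\mathsf C_{\chi^2}}}. \tag{1}
$$

Here $\mathsf C_{\chi^2}$ is the χ²-capacity of the model, $\mathsf D_{\chi^2}$ is its χ²-diameter, and $\Delta_{H^2}\ge1$ is the inverse square of the smallest Hellinger affinity between two of its members. The bound is infinite as soon as two members have different supports. For Gaussian means in $[-h,h]$ with large $h$, it gives $\sqrt n\,e^{O(h^3)}$.

In this paper we measure the gap by what the other observations reveal about the source of a given one. We show that this is controlled by one number attached to the laws $P_1,\dots,P_n$ of the observations, their *χ²-information*:

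$$
\chi=\frac1n\sum_{j=1}^n\chi^2(P_j\|\bar P),\qquad \bar P=\frac1n\sum_{j=1}^nP_j .
$$

### 1.1 Overview of Results

Let $\pi$ be a uniformly random permutation of $[n]=\{1,\dots,n\}$. Given $\pi$, draw $X_i\sim P_{\pi(i)}$ independently, and set

$$
\Delta=n\,I\big(\pi(1);X_2,\dots,X_n\mid X_1\big).
$$

This is the gap between the two oracles when they predict the source of each observation under logarithmic loss.

**Theorem** (Theorem 1 below). *For all $n\ge2$ and all $P_1,\dots,P_n$, we have $\Delta\le616\,\chi$.*

The bound involves no diameter, no spectral gap and no factor $\log n$. It extends to other losses as follows.

**Theorem** (Theorem 2 below). *For a loss in $[0,1]$, $r^{S}-r^{PI}\le18\sqrt{n\chi}$. For squared loss and parameters of diameter at most $D$, $r^{S}-r^{PI}\le308D^2\chi$.*

Since $\chi\le\mathsf C_{\chi^2}\le\mathsf D_{\chi^2}$, the exponential factor in (1) can be replaced by a constant, and the diameter by the capacity. Theorem 5 shows that our bounds have the right order throughout the range $1/n\le\chi\le n$. Any regret bound against the simple oracle becomes one against the permutation-invariant oracle after adding these terms.

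Applying Theorem 2 locally settles the standard example.

**Theorem** (Theorem 4 below). *For $P_j=N(\theta_j,1)$, squared loss and even $n$,*

$$
\sup_{\theta\in[-h,h]^n}\big(r^{S}-r^{PI}\big)\asymp\min\Big\{h^4,\;h^2,\;h\sqrt{\log(e+n/h)},\;n\Big\}.
$$

To prove Theorem 1, we relate $\Delta$ to the change in the divergence between $(X_1,\dots,X_n)$ and an i.i.d. sample when sources are removed. This divergence can be as large as a multiple of $\chi\log n$, so an upper bound on it is not enough. We instead compute it up to an additive $O(1+\chi)$ (Theorem 3), and the large terms cancel.

### 1.2 More Related Work

Hannan and Huang [6] and Mashayekhi [12] extended the asymptotic equivalence of the two oracles to finite models and to certain compact ones. Tang and Polyanskiy [18] bounded the divergence between a permutation mixture and its i.i.d. approximation for finite models. Han and Niles-Weed [4] did so in general, and we use their permanent identity and their spectral argument. Liang and Han [11] sharpened these divergence bounds. They also obtained much better bounds than (1) on the squared-loss gap in the Gaussian and Poisson models, which to our knowledge lose powers of $\log n$. The permutation-invariant oracle for distribution estimation is studied in [5, 14].

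Several ideas in our proof have precedents. Revealing a permutation in random order is the device behind Radhakrishnan's proof of Brégman's theorem [15]. The inverse square root of a determinant appears in McCullagh's asymptotic formula for permanents [13], and in a non-asymptotic bound of Isaev, McKay and Zhang on Eulerian orientations [8]. Rudelson and Vershynin [17] combine Fourier inversion with the Brascamp–Lieb inequality to bound small-ball probabilities, as we do in Lemma 4.

### 1.3 Outline

Section 2 defines the two oracles and lists the properties of χ²-information that we need. Section 3.1 bounds the gap, and Section 3.2 gives the determinant formula. Section 3.3 treats the Gaussian model. Section 3.4 gives bounds that are uniform over a model and shows that they are tight. The longer proofs are in the appendices.

## 2 Problem setting

### 2.1 Compound Decisions

**Definition 1.** A *compound problem* consists of parameters $\theta_1,\dots,\theta_n$, probability measures $P_1,\dots,P_n$ on a measurable space $\mathcal X$, and a nonnegative loss $\ell$. Repetitions are allowed. With $\pi$ and $X^n=(X_1,\dots,X_n)$ as in Section 1.1,

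$$
r^{S}=\inf_{\delta}\mathbb E\sum_{i}\ell\big(\theta_{\pi(i)},\delta(X_i)\big),\qquad
r^{PI}=\inf_{\delta_1,\dots,\delta_n}\mathbb E\sum_{i}\ell\big(\theta_{\pi(i)},\delta_i(X^n)\big).
$$

A rule that commutes with permutations has the same risk under every arrangement of the parameters, and the second infimum may be restricted to such rules. So $r^{PI}$ is the risk of the oracle described in the introduction.

Let $\nu$ and $\mu$ be the conditional laws of $\pi(1)$ given $X_1$ and given $X^n$, respectively. Put $\Phi(\nu)=\inf_a\sum_j\nu_j\,\ell(\theta_j,a)$. By exchangeability,

$$
r^{S}=n\,\mathbb E\,\Phi(\nu),\qquad r^{PI}=n\,\mathbb E\,\Phi(\mu),\qquad \Delta=n\,\mathbb E\,\mathrm{KL}(\mu\|\nu). \tag{2}
$$

**Definition 2.** For nonempty $S\subseteq[n]$, the *permutation mixture* $\mathbb P_S$ is the law of independent samples, one from each $P_j$ with $j\in S$, listed in uniformly random order. We write $\bar P_S=|S|^{-1}\sum_{j\in S}P_j$ and

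$$
\mathcal C(S)=\mathrm{KL}\big(\mathbb P_S\,\|\,\bar P_S^{\otimes|S|}\big).
$$

Logarithms are natural, and $n\ge2$. The letters $c$ and $C$, without subscripts, denote positive absolute constants that may change from line to line. We write $S-j$ for $S\setminus\{j\}$.

### 2.2 χ²-Information

Put $m=\sum_jP_j$, and define the overlap matrix $A$ of [4] and its trace $T$ by

$$
A_{jl}=\int\frac{dP_j}{dm}\frac{dP_l}{dm}\,dm,\qquad T=\operatorname{tr}A=1+\chi .
$$

The matrix $A$ is positive semidefinite and doubly stochastic. We write $\chi(S)$ and $T(S)$ for the quantities computed from the family $(P_j)_{j\in S}$ alone. The *maximal leakage* [9] of the channel $j\mapsto P_j$ is

$$
\mathcal L=\log\int\max_j\frac{dP_j}{dm}\,dm .
$$

**Lemma 1.**

1. *Applying a common map to the observations does not increase $\chi$.*
2. *$\chi\le n^{-2}\sum_{j,l}\chi^2(P_j\|P_l)$.*
3. *$1+\chi\le e^{\mathcal L}$, and $e^{\mathcal L}$ is at most the number of distinct $P_j$.*

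A particular subfamily can have much larger χ²-information than the whole family. On average, this does not happen.

**Lemma 2** (Subsampling). *If $S$ is a uniformly random subset of $[n]$ of size $k\ge1$, then $\mathbb E\,\chi(S)\le4\chi$.*

Both lemmas are proved in Appendix E.

## 3 Main Results

### 3.1 Low χ²-information implies a small gap

**Theorem 1.** *For any probability measures $P_1,\dots,P_n$ on any measurable space,*

$$
\Delta\le616\,\chi .
$$

The proof is in Appendix C. We have not optimized the constant.

**Theorem 2.** *In every compound problem:*

1. *If $\ell$ takes values in $[0,1]$, then $r^{S}-r^{PI}\le18\sqrt{n\chi}$.*
2. *If $\ell(\theta,a)=\|\theta-a\|^2$ on a Hilbert space and $\max_{j,l}\|\theta_j-\theta_l\|\le D$, then $r^{S}-r^{PI}\le308D^2\chi$.*

*Proof.* In the first case, $|\Phi(\nu)-\Phi(\mu)|\le\mathrm{TV}(\mu,\nu)$. By (2) and the inequalities of Pinsker and Jensen, the gap is at most $\sqrt{n\Delta/2}$.

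In the second case, both oracles output conditional means. By orthogonality and Pinsker's inequality,

$$
r^{S}-r^{PI}=n\,\mathbb E\Big\|\sum_j(\mu_j-\nu_j)\theta_j\Big\|^2\le nD^2\,\mathbb E\,\mathrm{TV}(\mu,\nu)^2\le\frac{D^2\Delta}{2}. \tag{3}
$$

Theorem 1 now gives both claims. ∎

Theorem 1 also bounds the distance between permutation mixtures that differ in one component. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$,

$$
\sum_{j,l}A_{jl}\,H^2\big(\mathbb P_{[n]-j},\mathbb P_{[n]-l}\big)\le2\Delta\le1232\,\chi .
$$

To see this, write $\Delta=\int\sum_j\nu_j\,\mathrm{KL}(\mathbb P_{[n]-j}\|\sum_l\nu_l\mathbb P_{[n]-l})\,dm$, where $\nu_j=dP_j/dm$. Then use $\mathrm{KL}\ge H^2$ and the Hilbert space inequality $\sum_j\nu_j\|f_j-f\|^2\ge\frac12\sum_{j,l}\nu_j\nu_l\|f_j-f_l\|^2$. This is an averaged counterpart of [4, Theorem 1.6], which treats each pair but has the exponential factor of (1).

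### 3.2 χ²-Information and the Mean-Field Approximation

In this section $\mathcal X$ is finite and every $P_j(x)$ is positive. For a nonzero function $W:\mathcal X\to[0,\infty)$, put $|W|=\sum_xW(x)$ and

$$
A^W_{jl}=\sum_x\frac{P_j(x)P_l(x)}{m(x)+W(x)},\qquad F_W=-\log\det(\mathrm{Id}-A^W),\qquad F=\min_W\big(F_W+|W|\big).
$$

Let $\gamma_n=\log(n!\,e^n/n^n)$, which equals $\frac12\log(2\pi n)+o(1)$.

**Theorem 3.** *We have*

$$
\frac F2-2T\;\le\;\mathcal C([n])+\gamma_n\;\le\;\log\Big(1+\chi^2\big(\mathbb P_{[n]}\|\bar P^{\otimes n}\big)\Big)+\gamma_n\;\le\;\frac F2+\frac52T .
$$

*For the explicit choice $W=\max_jP_j$, the two middle quantities are within $3e^{\mathcal L}$ of $F_W/2$.*

The proof is in Appendix B. For comparison, let $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. It is shown in [4] that

$$
\log\Big(1+\chi^2\big(\mathbb P_{[n]}\|\bar P^{\otimes n}\big)\Big)\le-\sum_{i\ge2}\log(1-\lambda_i).
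$$

At an additive cost of $O(T)$, Theorem 3 halves the coefficient of the logarithms, regularizes the eigenvalues near $1$, and supplies a matching lower bound for each instance.

### 3.3 The Gaussian Sequence Model

Let $P_j=N(\theta_j,1)$ and $\ell(\theta,a)=(\theta-a)^2$. For $|\theta_j|\le h$ and $h\ge1$, a direct use of Theorem 2 gives $O(h^3)$. We get the true order by using it separately in short windows of the observation space.

**Theorem 4.** *For $h>0$, let $\psi(n,h)=\min\{h^4,h^2,h\sqrt{\log(e+n/h)},n\}$. Every $\theta\in[-h,h]^n$ satisfies*

$$
r^{S}-r^{PI}\le C\,\psi(n,h).
$$

*If $n$ is even, some $\theta\in[-h,h]^n$ satisfies $r^{S}-r^{PI}\ge c\,\psi(n,h)$.*

The proof is in Appendix D. The square root of a logarithm comes from pairs of clusters. Two clusters of $k$ means each, at distance of order $\sqrt{\log k}$, still produce some ambiguous observations. Knowing the cluster sizes helps to assign these observations, and saves a squared error of order $\log k$.

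### 3.4 χ²-Information and Maximal Leakage

Maximal leakage depends only on which distributions occur, and not on how often they occur. Lemma 1 therefore turns Theorem 2 into bounds that hold uniformly over a model. In the following examples the loss takes values in $[0,1]$.

**Example 1.** Suppose a batch of $n$ points from $K$ classes is to be labeled, and the class-conditional laws and the exact class counts are known. The best joint labeling saves at most $18\sqrt{n(K-1)}$ expected mistakes over the best pointwise classifier, whatever the laws are.

**Example 2.** For Gaussian means in $[-h,h]$, integrating the upper envelope of the densities gives $e^{\mathcal L}\le1+h\sqrt{2/\pi}$. The gap is thus at most $17\sqrt{nh}$.

**Example 3.** Suppose the model is covered by $N(\varepsilon)$ total variation balls of radius $\varepsilon$. Bound $\max_jP_j$ by the sum of the centers, plus the positive part of the difference between each $P_j$ and its center. This gives $e^{\mathcal L}\le N(\varepsilon)+n\varepsilon$. Hence the gap is $o(n)$, uniformly in the parameters, for every totally bounded model.

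Our bounds cannot be improved as functions of either $\chi$ or $\mathcal L$.

**Theorem 5.** *Let $n$ be even and $1/n\le t\le n$. There is a problem with parameters in $\{-1,1\}$ and $\chi=e^{\mathcal L}-1\le t$ for which the gap is at least $c\sqrt{nt}$ under zero-one loss, the gap is at least $ct$ under squared loss, and $\Delta\ge ct$.*

*Proof.* If $t<2$, take $K=1$ and $\varepsilon=\min\{t,1/2\}$. Otherwise take $K=\lfloor t/2\rfloor$ and $\varepsilon=1/2$. Split $[n]$ into $K$ groups of even sizes $k_b\ge n/(2K)$. In each group, give half of the indices the parameter $+1$ and half the parameter $-1$. An observation always shows its group. It shows its parameter with probability $\varepsilon$, and an erasure otherwise. Direct calculation gives $T=e^{\mathcal L}=K(1+\varepsilon)\le1+t$.

In expectation, a simple rule errs on half of the erased observations. Let $Z_b$ be the sum of the displayed parameters in group $b$. The erased ones sum to $-Z_b$, so guessing their majority sign saves $\frac12\mathbb E|Z_b|$ mistakes.

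The variable $Z_b$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance is $v=k_b\varepsilon(1-\varepsilon)\ge1/2$, and $\mathbb EZ_b^4\le v+3v^2$. Hölder's inequality gives

$$
\mathbb E|Z_b|\ge v^{3/2}(v+3v^2)^{-1/2}\ge c\sqrt v .
$$

Summing over the groups, the zero-one gap is at least $c\sqrt{nK\varepsilon}\ge c\sqrt{nt}$.

Finally, let $\bar\mu$ and $\bar\nu$ be the means of the parameter under $\mu$ and $\nu$. The zero-one gap equals $\frac n2\mathbb E(|\bar\mu|-|\bar\nu|)$, which is at most $\frac n2\big(\mathbb E(\bar\mu-\bar\nu)^2\big)^{1/2}$. Therefore $n\,\mathbb E(\bar\mu-\bar\nu)^2\ge ct$, and (3) gives the other two claims. ∎

This tightness is a worst-case statement. For instance, mutually singular $P_j$ have $\chi=n-1$ and $\Delta=0$.

## Appendix A. Definitions and Tools

We use the following known facts.

**(T1) Contraction** [2]. If any two rows of a Markov kernel $\mathsf K$ are within total variation distance $\eta$, then $\mathrm{KL}(P\mathsf K\|Q\mathsf K)\le\eta\,\mathrm{KL}(P\|Q)$ for all $P,Q$. Consequently, if $Y-J-S$ is a Markov chain whose last step is $\mathsf K$, then $I(Y;S)\le\eta\,I(Y;J)$.

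**(T2) Geometric Brascamp–Lieb inequality** [1]. Let $u_j\in\mathbb R^d$ be unit vectors and $c_j>0$, with $\sum_jc_ju_ju_j^\top=\mathrm{Id}$. For integrable $f_j:\mathbb R\to[0,\infty)$,

$$
\int\prod_jf_j(\langle y,u_j\rangle)^{c_j}\,dy\le\prod_j\Big(\int f_j\Big)^{c_j}.
$$

We apply it when $E=\mathrm{Id}-\sum_jc_ju_ju_j^\top$ is only positive semidefinite. Fix $\beta>0$. Add the eigenvectors of $E$ to the list, with their eigenvalues as weights and with the function $e^{-\beta t^2}$. The weights then sum to $d$, so

$$
\Big(\frac\beta\pi\Big)^{d/2}\int e^{-\beta y^\top Ey}\prod_jf_j(\langle y,u_j\rangle)^{c_j}\,dy\le\prod_j\Big(\sqrt{\frac\beta\pi}\int f_j\Big)^{c_j}. \tag{4}
$$

**(T3) Wick's formula.** If $Z$ is a centered, circularly symmetric complex Gaussian vector with $\mathbb E Z_j\overline{Z_l}=A_{jl}$, then $\mathbb E\prod_{j\in S}|Z_j|^2=\operatorname{per}A_S$. Here $A_S$ is the principal submatrix of $A$ indexed by $S$.

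**(T4) The permanent identity** [4]. If $|S|=k$, expanding the square as a sum over pairs of orderings of $S$ gives

$$
1+\chi^2\big(\mathbb P_S\|\bar P^{\otimes k}\big)=\frac{n^k}{k!}\operatorname{per}A_S .
$$

We also use $\mathrm{KL}\le\log(1+\chi^2)\le\chi^2$ and the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$. Finally, concavity gives $\log\det Y-\log\det X\le\operatorname{tr}\big(X^{-1}(Y-X)\big)$ for positive definite $X,Y$.

## Appendix B. Proof of Theorem 3

### B.1 Notation

Let $d=|\mathcal X|$ and regard each $P_j$ as a column vector. In matrix expressions, $m$ and $W$ stand for diagonal matrices. Define

$$
\Pi=\sum_jP_jP_j^\top,\qquad V_j=\operatorname{diag}(P_j)-P_jP_j^\top,\qquad V=\sum_jV_j=m-\Pi,
$$

$$
M=m+W,\qquad G=M-\Pi=V+W,\qquad \Sigma=G^{-1}-M^{-1}.
$$

Each $V_j$ is positive semidefinite, and its kernel consists of the constant vectors. Hence $0\prec G\preceq M$ for $W\ne0$, and $\Sigma\succeq0$.

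The matrices $A^W$ and $M^{-1/2}\Pi M^{-1/2}$ have the same nonzero eigenvalues, all smaller than $1$. Therefore

$$
F_W=\log\det M-\log\det G=\log\det(\mathrm{Id}+\Sigma M),\qquad \Sigma=\sum_{r\ge1}(M^{-1}\Pi)^rM^{-1}. \tag{5}
$$

The series shows that the entries of $\Sigma$ are positive and do not increase when $W$ increases. Moreover,

$$
\operatorname{tr}(\Sigma V)+\operatorname{tr}(\Sigma W)=\operatorname{tr}(\Sigma G)=\operatorname{tr}(M^{-1}\Pi)\le T . \tag{6}
$$

We have $F_W\ge0$, and $F_W\to\infty$ as $W\to0$. So the minimum defining $F$ is attained. Since $\partial F_W/\partial W(x)=-\Sigma_{xx}$, a minimizer has $\Sigma_{xx}\le1$, with equality whenever $W(x)>0$. Together with (6), this shows that a minimizer satisfies

$$
\max_x\Sigma_{xx}\le1,\qquad |W|=\operatorname{tr}(\Sigma W)\le T. \tag{7}
$$

### B.2 The upper bound

**Lemma 3.** *For every nonzero $W\ge0$, $\ \log(e^n\operatorname{per}A)\le\frac12F_W+|W|+2T$.*

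*Proof.* Let $a_j=P_j/\sqrt m\in\mathbb R^d$, $c_j=\|a_j\|^2=A_{jj}$ and $u_j=a_j/\sqrt{c_j}$. Then $\sum_jc_j=T$ and

$$
E:=\mathrm{Id}-\sum_jc_ju_ju_j^\top=m^{-1/2}Vm^{-1/2}\succeq0 .
$$

Let $\xi,y$ be independent $N(0,\mathrm{Id}/2)$ vectors, and put $Z_j=\langle a_j,\xi\rangle+i\langle a_j,y\rangle$. For $\rho\ge0$ we have $e\rho^2\le e^{2\rho-1}=e^{\rho^2-(\rho-1)^2}$. So (T3) gives

$$
e^n\operatorname{per}A\le\mathbb E\prod_je^{|Z_j|^2-(|Z_j|-1)^2}.
$$

*Step 1: averaging over a rotation.* The function $\log|2\sin\omega|$ has mean zero on $[0,2\pi]$. By Jensen's inequality, for any angles $\phi_j$,

$$
\frac1{2\pi}\int_0^{2\pi}\prod_j|2\sin(\phi_j+\omega)|^{c_j}\,d\omega\ge1 .
$$

Insert this with $\phi_j=\arg Z_j$. Since $e^{i\omega}Z$ has the same law as $Z$,

$$
e^n\operatorname{per}A\le\mathbb E\prod_je^{|Z_j|^2-(|Z_j|-1)^2}\Big(\frac{2|\operatorname{Im}Z_j|}{|Z_j|}\Big)^{c_j}.
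$$

*Step 2: integrating the imaginary part.* Fix $\xi$ and put $\alpha_j=\operatorname{Re}Z_j$. The expectation over $y$ equals

$$
e^{\|\alpha\|^2}\,\pi^{-d/2}\int e^{-y^\top Ey}\prod_jf_j(\langle y,u_j\rangle)^{c_j}\,dy,
$$

where

$$
f_j(t)=\frac{2\sqrt{c_j}\,|t|}{\rho}\,e^{-(\rho-1)^2/c_j},\qquad \rho=\sqrt{\alpha_j^2+c_jt^2}.
$$

Change variables from $t$ to $\rho$ on each half-line, and use the Gaussian tail bound:

$$
\frac1{\sqrt\pi}\int f_j=\frac4{\sqrt{\pi c_j}}\int_{|\alpha_j|}^\infty e^{-(\rho-1)^2/c_j}\,d\rho\le4\,e^{-(|\alpha_j|-1)_+^2/c_j}.
$$

By (4) with $\beta=1$,

$$
e^n\operatorname{per}A\le4^T\,\mathbb E\exp\sum_j\big(\alpha_j^2-(|\alpha_j|-1)_+^2\big),\qquad\alpha\sim N(0,A/2). \tag{8}
$$

*Step 3: integrating the real part.* The exponent in (8) equals $\max_{z\in[-1,1]^n}\big(2\langle\alpha,z\rangle-\|z\|^2\big)$. Let $R=A-A^W$. Then

$$
z^\top Rz=\sum_x\Big(\sum_jz_jP_j(x)\Big)^2\frac{W(x)}{m(x)\,(m(x)+W(x))}.
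$$

Thus $R\succeq0$, and $z^\top Rz\le|W|$ on $[-1,1]^n$. It follows that the exponent is at most

$$
|W|+\max_{z\in\mathbb R^n}\big(2\langle\alpha,z\rangle-z^\top(\mathrm{Id}+R)z\big)=|W|+\alpha^\top(\mathrm{Id}+R)^{-1}\alpha .
$$

Since $\mathrm{Id}+R-A=\mathrm{Id}-A^W\succ0$ and $\operatorname{tr}R\le T$,

$$
\mathbb E\,e^{\alpha^\top(\mathrm{Id}+R)^{-1}\alpha}=\frac{\det(\mathrm{Id}+R)^{1/2}}{\det(\mathrm{Id}-A^W)^{1/2}}\le e^{T/2+F_W/2}.
$$

The lemma follows because $\log4+\frac12<2$. ∎

### B.3 The lower bound

**Lemma 4.** *If $W$ is such that $\max_x\Sigma_{xx}\le1$, then $\mathcal C([n])+\gamma_n\ge\frac12F_W-\frac32T$.*

*Proof.* Let $N$ be the histogram of $X^n$. It has mean $m$ and covariance $V$. Let $N'$ have independent Poisson coordinates with means $m(x)$. The event $\sum_xN'_x=n$ has probability $e^{-\gamma_n}$, and given this event $N'$ is distributed as the histogram of a sample from $\bar P^{\otimes n}$. Histograms are sufficient for exchangeable laws, so the divergence of the law of $N$ from that of $N'$ is $\mathcal C([n])+\gamma_n$.

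Put $Y=\Sigma^{1/2}(N'-m)$. The variational inequality, with the test function $z\mapsto-\frac12(z-m)^\top\Sigma(z-m)$, gives

$$
\mathcal C([n])+\gamma_n\ge-\tfrac12\operatorname{tr}(\Sigma V)-\log\mathbb E\,e^{-\|Y\|^2/2}. \tag{9}
$$

Let $v_x$ be column $x$ of $\Sigma^{1/2}$, so that $0<\|v_x\|\le1$. Let $\Gamma=\sum_xm(x)v_xv_x^\top=\Sigma^{1/2}m\Sigma^{1/2}$, and define

$$
\sigma_x^2=v_x^\top(\mathrm{Id}+\Gamma)^{-1}v_x,\qquad c_x=m(x)\sigma_x^2,\qquad u_x=\sigma_x^{-1}(\mathrm{Id}+\Gamma)^{-1/2}v_x .
$$

The $u_x$ are unit vectors, and $\mathrm{Id}-\sum_xc_xu_xu_x^\top=(\mathrm{Id}+\Gamma)^{-1}$. Since $\Gamma\preceq\Sigma^{1/2}M\Sigma^{1/2}$ and $\mathrm{Id}+\Sigma M=G^{-1}M$,

$$
\sum_xc_x=\operatorname{tr}\big(\mathrm{Id}-(\mathrm{Id}+\Gamma)^{-1}\big)\le\operatorname{tr}\big(\mathrm{Id}-(\mathrm{Id}+\Sigma M)^{-1}\big)=\operatorname{tr}(M^{-1}\Pi)\le T .
$$

Let $R=\sum_xc_xv_xv_x^\top$, so that $\operatorname{tr}R\le T$. Take $g\sim N(0,(\mathrm{Id}+R)^{-1})$ independent of $Y$. The formula for the Poisson characteristic function gives

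$$
\mathbb E\,e^{-\|Y\|^2/2}\le\mathbb E\,e^{-Y^\top(\mathrm{Id}+R)^{-1}Y/2}=\mathbb E\,e^{i\langle g,Y\rangle}\le\mathbb E\exp\Big(-\sum_xm(x)\big(1-\cos\langle g,v_x\rangle\big)\Big).
$$

Write out the density of $g$ and substitute $g=(\mathrm{Id}+\Gamma)^{-1/2}y$. The right side becomes

$$
\frac{\det(\mathrm{Id}+R)^{1/2}}{\det(\mathrm{Id}+\Gamma)^{1/2}}\,(2\pi)^{-d/2}\int e^{-y^\top(\mathrm{Id}+\Gamma)^{-1}y/2}\prod_xf_x(\langle y,u_x\rangle)^{c_x}\,dy,
$$

where $f_x(t)=\exp\big(-\sigma_x^2t^2/2-(1-\cos\sigma_xt)/\sigma_x^2\big)$.

To integrate $f_x$, put $s=\sigma_xt$ and split the line into the intervals $|s-2\pi r|\le\pi$, $r\in\mathbb Z$. On each of them, $1-\cos s\ge2(s-2\pi r)^2/\pi^2$. Bounding $e^{-s^2/2}$ by its maximum on the interval gives

$$
\frac1{\sqrt{2\pi}}\int f_x\le\frac\pi2\Big(1+2\sum_{r\ge1}e^{-(2r-1)^2\pi^2/2}\Big)<1.6<e^{1/2}.
$$

By (4) with $\beta=1/2$, we conclude that $\mathbb E\,e^{-\|Y\|^2/2}\le e^{T}\det(\mathrm{Id}+\Gamma)^{-1/2}$.

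Finally, (5) and concavity give $F_W\le\log\det(\mathrm{Id}+\Gamma)+\operatorname{tr}(\Sigma W)$. Substituting both bounds in (9),

$$
\mathcal C([n])+\gamma_n\ge\tfrac12F_W-\tfrac12\operatorname{tr}(\Sigma V)-\tfrac12\operatorname{tr}(\Sigma W)-T,
$$

and (6) completes the proof. ∎

### B.4 Combining the bounds

By (T4), the third quantity in Theorem 3 equals $\log(e^n\operatorname{per}A)$. Apply Lemmas 3 and 4 at a minimizing $W$, and use (7). This gives the displayed inequalities.

Now let $W=\max_jP_j$, so that $|W|=e^{\mathcal L}\ge T$. The entries of $G^{-1}$ are nonnegative, and the vector $G\mathbf 1$ has entries $W(x)\ge P_j(x)$. Hence $G^{-1}P_j\le\mathbf 1$ entrywise. From $\Sigma=M^{-1}\Pi G^{-1}$ we get

$$
\Sigma_{xx}=\sum_j\frac{P_j(x)}{m(x)+W(x)}\,(G^{-1}P_j)(x)\le1 .
$$

So both lemmas apply to this $W$, which proves the last claim. ∎

## Appendix C. Proof of Theorem 1

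We first reduce to the setting of Section 3.2. The vector $(dP_j/dm)_{j\le n}$ is a sufficient statistic for one observation. Round its coordinates down to multiples of $2^{-r}$. By Lemma 1, this does not increase $\chi$. By martingale convergence, the conditional entropies of $\pi(1)$ given the rounded $X_1$ and given the rounded $X^n$ converge to their unrounded values as $r\to\infty$. So we may take $\mathcal X$ finite.

For finite $\mathcal X$, both $\Delta$ and $\chi$ are continuous in $(P_1,\dots,P_n)$. So we may also take every $P_j(x)$ positive.

### C.1 Removing one source from the determinant

Write $F(S)$ for the quantity $F$ of the family $(P_j)_{j\in S}$.

**Lemma 5.** *If $|S|\ge2$, then $\sum_{j\in S}\big(F(S-j)-F(S)\big)\le38\,T(S)$.*

*Proof.* In this proof, $A$, $m$ and the matrices of Appendix B.1 refer to the family $S$, and $W$ is a minimizer for $F(S)$. By (7) and $\Sigma\succeq0$, all entries of $\Sigma$ lie in $[0,1]$. Put $\varepsilon_j=\operatorname{tr}(\Sigma V_j)$. By (6), $\sum_j\varepsilon_j\le T(S)$. It therefore suffices to show, for each $j$, that

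$$
F(S-j)-F(S)\le4\varepsilon_j+34A_{jj}. \tag{10}
$$

We first enlarge $W$ at the points where source $j$ dominates. Let $U(x)=P_j(x)\mathbf 1\{2P_j(x)>m(x)\}$, so that $|U|\le2A_{jj}$. Let $M'=M+U$, $G'=G+U$ and $\Sigma'=G'^{-1}-M'^{-1}$. Then

$$
M'\succeq2\operatorname{diag}(P_j)\succeq2V_j,\qquad F_{W+U}\le F_W,\qquad \Sigma'_{xx}\le\Sigma_{xx}.
$$

Also $\Sigma-\Sigma'\preceq G^{-1}-G'^{-1}\preceq G^{-1}UG^{-1}$. The entries of $G^{-1}P_j=M^{-1}P_j+\Sigma P_j$ lie in $[0,2]$. Hence

$$
\varepsilon_j':=\operatorname{tr}(\Sigma'V_j)\le\varepsilon_j+P_j^\top(\Sigma-\Sigma')P_j\le\varepsilon_j+4|U|\le\varepsilon_j+8A_{jj}. \tag{11}
$$

*Case $\varepsilon_j'>1/4$.* Use the function $W+P_j$ in the definition of $F(S-j)$. This leaves $M$ unchanged and replaces $G$ by $G+P_jP_j^\top\succeq G$. Hence $F(S-j)-F(S)\le1\le4\varepsilon_j'$.

*Case $\varepsilon_j'\le1/4$.* Use the function $W+U$. Removing source $j$ replaces $G'$ by $G'-V_j$, and replaces $M'$ by $M'-\operatorname{diag}(P_j)\preceq M'-V_j$. Put

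$$
Q_1=V_j^{1/2}M'^{-1}V_j^{1/2},\qquad Q_2=V_j^{1/2}G'^{-1}V_j^{1/2}.
$$

We have $Q_1\preceq\frac12\mathrm{Id}$, and $Q_2-Q_1$ is positive semidefinite with trace $\varepsilon_j'$. So $Q_2\preceq\frac34\mathrm{Id}$. By (5) and concavity,

$$
\begin{aligned}
F(S-j)-F(S)&\le|U|+\log\det(\mathrm{Id}-Q_1)-\log\det(\mathrm{Id}-Q_2)\\
&\le|U|+\operatorname{tr}\big((\mathrm{Id}-Q_2)^{-1}(Q_2-Q_1)\big)\le|U|+4\varepsilon_j'.
\end{aligned}
$$

In both cases, (11) gives (10). ∎

### C.2 Removing sources from the mixture

For $|S|\ge2$, let $J$ be uniform on $S$. Given $J$, draw $X\sim P_J$ and $Y\sim\mathbb P_{S-J}$ independently, and put $g(S)=I(J;Y\mid X)$. Let $S_k$ be a uniformly random $k$-subset of $[n]$, and set

$$
g_k=\mathbb E\,g(S_k),\qquad \mathcal C_k=\mathbb E\,\mathcal C(S_k).
$$

In particular, $\Delta=n\,g_n$.

**Lemma 6.** *For $2\le k\le n$,*

$$
\frac{k-1}{n-1}\,g_n\;\le\;g_k\;\le\;\mathcal C_{k-1}-\mathcal C_k+\frac{4\chi}{k-1}.
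$$

*Proof.* For the left inequality, take $(J,X,Y)$ for the full family. Given these, let $S$ be a uniformly random $k$-set containing $J$. Two distinct rows of the kernel $J\mapsto S$ are at total variation distance $(n-k)/(n-1)$. The chain rule and (T1), applied conditionally on $X$, give

$$
g_n=I(S;Y\mid X)+I(J;Y\mid X,S)\le\frac{n-k}{n-1}\,g_n+I(J;Y\mid X,S).
$$

The set $S$ is uniform, and $J$ is uniform on $S$ given $S$. Given $S$, we can generate $Y$ from a sample of $\mathbb P_{S-J}$ by appending independent samples from the sources outside $S$ and shuffling. This step does not use $J$. By data processing, $I(J;Y\mid X,S)\le g_k$, which proves the left inequality.

For the right inequality, fix $S$ with $|S|=k$, and write $\mathsf H$ for entropy. The pair $(X,Y)$ has law $\mathbb P_S$, so

$$
g(S)=\mathsf H(\mathbb P_S)-\mathsf H(\bar P_S)-\frac1k\sum_{j\in S}\mathsf H(\mathbb P_{S-j}).
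$$

Substitute $\mathsf H(\mathbb P_S)=k\,\mathsf H(\bar P_S)-\mathcal C(S)$, and likewise for each $S-j$. Since $\bar P_S$ is the average of the $\bar P_{S-j}$, we obtain

$$
g(S)=\frac1k\sum_{j\in S}\mathcal C(S-j)-\mathcal C(S)+\frac{k-1}{k}\sum_{j\in S}\mathrm{KL}(\bar P_{S-j}\|\bar P_S).
$$

Now $\bar P_{S-j}-\bar P_S=(\bar P_S-P_j)/(k-1)$. Using $\mathrm{KL}\le\chi^2$, the last term is at most $\chi(S)/(k-1)$. Average over $S$ and apply Lemma 2. ∎

### C.3 Summing over the removals

Let $q=\lceil n/2\rceil$. We have

$$
\sum_{k=q+1}^n\frac{k-1}{n-1}\ge\frac{3n-1}{8}\ge\frac n4,\qquad \sum_{k=q+1}^n\frac1{k-1}\le\frac{n-q}{q}\le1 .
$$

Summing Lemma 6 over $q<k\le n$ therefore gives

$$
\Delta/4\le\mathcal C_q-\mathcal C_n+4\chi . \tag{12}
$$

*Case $\chi\ge1/2$.* By Lemma 2, $\mathbb E\,T(S_k)\le\bar T:=1+4\chi\le6\chi$ for all $k$. Lemma 5 gives $\mathbb EF(S_{k-1})-\mathbb EF(S_k)\le38\bar T/k$. Also

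$$
\gamma_k-\gamma_{k-1}=1+(k-1)\log(1-1/k)\le1/k .
$$

Summing over $q<k\le n$, we get $\mathbb EF(S_q)-F([n])\le38\bar T$ and $\gamma_n-\gamma_q\le1$. Apply the upper bound of Theorem 3 to $S_q$ and the lower bound to $[n]$:

$$
\mathcal C_q-\mathcal C_n\le19\bar T+\tfrac52\bar T+2\bar T+1\le25\bar T\le150\chi .
$$

By (12), $\Delta\le616\chi$.

*Case $\chi<1/2$.* Here we adapt the spectral argument of [4] to a random subset. The product of the marginals is the closest product law, so $\mathcal C(S_q)\le\mathrm{KL}(\mathbb P_{S_q}\|\bar P^{\otimes q})$. By (T4), (T3) and the inequalities of Jensen and Maclaurin,

$$
e^{\mathcal C_q}\le\frac{n^q}{q!}\,\mathbb E\prod_{j\in S_q}|Z_j|^2\le\frac1{q!}\,\mathbb E\Big(\sum_j|Z_j|^2\Big)^q .
$$

The variable $\sum_j|Z_j|^2$ has the law of $\sum_i\lambda_i\omega_i$, where the $\omega_i$ are independent standard exponential variables. So the right side is the sum of all monomials of degree $q$ in $\lambda_1,\dots,\lambda_n$. Since $\lambda_1=1$ and $\sum_{i\ge2}\lambda_i=\chi$, this sum is at most

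$$
\prod_{i\ge2}(1-\lambda_i)^{-1}\le(1-\chi)^{-1}\le e^{2\chi}.
$$

As $\mathcal C_n\ge0$, (12) gives $\Delta\le24\chi$. ∎

## Appendix D. Proof of Theorem 4

Write $X_i=Y_{\pi(i)}$, where $Y_j=\theta_j+Z_j$ and the $Z_j$ are now independent real standard normal variables. Let $Z$ denote one such variable and $\varphi$ its density. We will use

$$
\mathbb E\big[Z^2;\,|Z|\ge s\big]\le e^{-s^2/4}\,\mathbb E\big[Z^2e^{Z^2/4}\big]\le Ce^{-s^2/4}. \tag{13}
$$

### D.1 The upper bound

**Lemma 7.** *Partition $\mathbb R$ into intervals $B$ of length $1/D$, called windows, and let $B(x)$ be the window containing $x$. Assign to each window a set $J_B\subseteq[n]$ whose means have diameter at most $D$. Suppose at most $K$ distinct nonempty sets are used. On each window with $J_B\ne\emptyset$, define*

$$
\delta(x)=\frac{\sum_{j\in J_B}\theta_j\,\varphi(x-\theta_j)}{\sum_{j\in J_B}\varphi(x-\theta_j)} .
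$$

*Then*

$$
\sum_j\mathbb E\big[(\theta_j-\delta(Y_j))^2;\ j\in J_{B(Y_j)}\big]\le r^{PI}+CKD^2 .
$$

*Proof.* Let $S_B=\{j\in J_B:Y_j\in B\}$. Reveal all the sets $S_B$ and $\pi^{-1}(S_B)$ to the permutation-invariant oracle, and charge it only for the positions in these sets. This can only lower its risk.

Given the revealed sets, the subproblems in different windows are independent of one another and of the remaining observations. The subproblem in $B$ is a compound problem with laws $Q_j=P_j(\cdot\mid B)$, $j\in S_B$. Let $r_B$ be its simple risk, $\chi_B$ its χ²-information, and $R_B$ the risk of $\delta$ in it. All three are zero if $S_B$ is empty. By Theorem 2,

$$
r^{PI}\ge\sum_B\mathbb E\big[r_B-308D^2\chi_B\big].
$$

The left side in the lemma is $\sum_B\mathbb ER_B$. It remains to bound $\sum_B\mathbb E[R_B-r_B+308D^2\chi_B]$.

*Two sampling bounds.* Fix a window with $J_B\ne\emptyset$ and write $S=S_B$. Each $j\in J_B$ belongs to $S$ independently, with probability $p_j=P_j(B)$. Let $p=\sum_jp_j$; here and below, unqualified sums run over $J_B$. By monotonicity and Chebyshev's inequality,

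$$
\Pr\big(|S|<p/2\mid j\in S\big)\le\Pr\big(|S|<p/2\big)\le4/p .
$$

For real numbers $z_j$, with $0/0=0$, it follows that

$$
\mathbb E\,\frac{\sum_{j\in S}z_j^2}{|S|}\le\frac6p\sum_jp_jz_j^2,\qquad\text{and, if }\sum_jp_jz_j=0,\qquad \mathbb E\,\frac{\big(\sum_{j\in S}z_j\big)^2}{|S|}\le\frac6p\sum_jp_jz_j^2. \tag{14}
$$

Indeed, each numerator has mean at most $\sum_jp_jz_j^2$, so the event $|S|\ge p/2$ contributes at most $\frac2p\sum_jp_jz_j^2$. Each ratio is at most $\sum_{j\in S}z_j^2$, so the complementary event contributes at most $\frac4p\sum_jp_jz_j^2$.

*One window.* Let $\bar\theta$ and $v_B$ be the mean and variance of $\theta_j$ under the weights $p_j/p$. On $B$, the density $dQ_j/dQ_l$ is proportional to $e^{(\theta_j-\theta_l)x}$. Since $B$ has length $1/D$,

$$
\Big|\log\frac{dQ_j}{dQ_l}\Big|\le\frac{|\theta_j-\theta_l|}{D}\le1,\qquad \chi^2(Q_j\|Q_l)\le\frac{3(\theta_j-\theta_l)^2}{D^2}.
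$$

By Lemma 1, $D^2\chi_B\le\frac6{|S|}\sum_{j\in S}(\theta_j-\bar\theta)^2$. So (14) gives $\mathbb E\,D^2\chi_B\le36v_B$.

Fix $j_0\in J_B$, and put $\rho_j=dQ_j/dQ_{j_0}\in[1/e,e]$ and $z_j(x)=\rho_j(x)(\theta_j-\delta(x))$. The definition of $\delta$ says that $\sum_jp_jz_j(x)=0$. Completing the square at each $x$,

$$
R_B-r_B=\int\frac{\big(\sum_{j\in S}z_j\big)^2}{\sum_{j\in S}\rho_j}\,dQ_{j_0}\le e\int\frac{\big(\sum_{j\in S}z_j\big)^2}{|S|}\,dQ_{j_0}.
$$

Apply (14) and $\rho_j\le e$. Then use the fact that $\delta(x)$ minimizes $a\mapsto\sum_jp_j\rho_j(x)(\theta_j-a)^2$, and compare it with $a=\bar\theta$:

$$
\mathbb E[R_B-r_B]\le\frac{6e^2}{p}\int\sum_jp_j\rho_j(\theta_j-\delta)^2\,dQ_{j_0}\le6e^2v_B .
$$

*All windows.* Fix one of the sets $J$. Let $v(x)$ be the variance of $\theta_j$, $j\in J$, under weights proportional to $\varphi(x-\theta_j)$. The function $v$ is the derivative of the corresponding mean, which stays in an interval of length $D$. Hence $\int_{\mathbb R}v\le D$.

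If $J_B=J$ and $x\in B$, these weights equal $p_j\rho_j(x)/\sum_lp_l\rho_l(x)\ge p_j/(ep)$. So $v_B\le e\,v(x)$, and therefore $v_B\le eD\int_Bv$. The windows with $J_B=J$ thus have $\sum_Bv_B\le eD^2$. Summing over the $K$ sets proves the lemma. ∎

We now derive the four upper bounds.

- The rule $\delta(x)=x$ shows that the gap is at most $n$.
- If $h\le1$, Lemma 1 gives $\chi\le e^{4h^2}-1\le Ch^2$. Theorem 2 then bounds the gap by $Ch^4$.
- Lemma 7 with $D=2h$ and every $J_B=[n]$ bounds the gap by $Ch^2$. For $h\ge1$ this is also at most $Ch^4$.
- For the last bound, let $L=4\sqrt{\log(e+n/h)}$. If $L\ge h$, the bound $Ch^2\le ChL$ suffices.

Suppose then that $L<h$, and take $D=3L$. If the left endpoint of $B$ lies in $[rL,(r+1)L)$ with $r\in\mathbb Z$, put

$$
J_B=\{j:\ (r-1)L\le\theta_j\le(r+2)L\}.
$$

At most $2h/L+4\le6h/L$ nonempty sets occur. Extend $\delta$ by $\delta(x)=x$ on windows with $J_B=\emptyset$. Then $|\delta(x)-x|\le3L$ everywhere.

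If $j\notin J_{B(Y_j)}$, then $|Z_j|\ge L-1\ge L/2$, and the loss is at most $(|Z_j|+3L)^2\le49Z_j^2$. By (13), these events contribute at most $Cne^{-L^2/16}\le Ch$ to the risk of $\delta$. Lemma 7 now gives $r^{S}\le r^{PI}+ChL$.

### D.2 The lower bound

**Lemma 8.** *Let $k$ be even and $0<a\le\sqrt{\log k}$. For $k/2$ means equal to $a$ and $k/2$ equal to $-a$, the gap is at least $\frac14a^2(1-e^{-a^2/2})$.*

*Proof.* Let $\sigma_i$ be the sign of $\theta_{\pi(i)}$, and let $t_i=\mathbb E[\sigma_i\mid X_i]=\tanh(aX_i)$. Put $\lambda=\mathbb Et_1^2$ and $\beta=\mathbb E(1-t_1^2)^2$. The density of $X_1$ is $e^{-a^2/2}\cosh(ax)\varphi(x)$, so

$$
1-\lambda=e^{-a^2/2}\,\mathbb E\operatorname{sech}(aZ),\qquad\beta=e^{-a^2/2}\,\mathbb E\operatorname{sech}^3(aZ).
$$

By Jensen's inequality, $\mathbb E\operatorname{sech}(aZ)\ge1/\mathbb E\cosh(aZ)=e^{-a^2/2}$. Hence

$$
1/k\le e^{-a^2}\le1-\lambda\le e^{-a^2/2}.
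$$

Both $\operatorname{sech}^2(ax)$ and $\varphi(x)$ decrease in $|x|$, so they are positively correlated under the probability measure proportional to $\operatorname{sech}(ax)\,dx$. This gives $\beta/(1-\lambda)\ge\int\operatorname{sech}^3/\int\operatorname{sech}=1/2$.

By symmetry, $\mathbb E[t_i\mid\sigma_i]=\lambda\sigma_i$ and $\mathbb E[t_i^2\mid\sigma_i]=\lambda$. Given $\sigma_1$, the sum $\sum_{i\ge2}t_i$ is independent of $X_1$, with mean $-\lambda\sigma_1$ and variance $(k-1)\lambda(1-\lambda)$. The statistic $f=-(1-t_1^2)\sum_{i\ge2}t_i$ therefore satisfies

$$
\mathbb E[(\sigma_1-t_1)f]=\lambda\beta,\qquad\mathbb Ef^2=\lambda\beta\big((k-1)(1-\lambda)+\lambda\big)\le2\lambda\beta k(1-\lambda).
$$

Since $f$ is a function of the observations, the Cauchy–Schwarz inequality gives

$$
r^{S}-r^{PI}=ka^2\,\mathbb E\big(\mathbb E[\sigma_1\mid X^k]-t_1\big)^2\ge ka^2\,\frac{(\lambda\beta)^2}{\mathbb Ef^2}\ge\frac{a^2\lambda}{4}.
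$$

Finally, $\lambda\ge1-e^{-a^2/2}$. ∎

**Lemma 9.** *There is an absolute constant $C_1\ge1$ with the following property. Let $n$ be even, and let $K$ be an integer with $1\le K\le n/2$ and $2C_1K\sqrt{\log(n/K)}\le h$. Then some $\theta\in[-h,h]^n$ has gap at least $cK\log(n/K)$.*

*Proof.* Put $\kappa=n/K\ge2$, $a=\sqrt{\frac12\log\kappa}$ and $s=C_1\sqrt{\log\kappa}\ge a$. Split $[n]$ into $K$ groups whose sizes $k_b$ are $2\lfloor\kappa/2\rfloor$ or $2\lceil\kappa/2\rceil$. These sizes lie in $[\sqrt\kappa,2\kappa]$.

Choose $K$ disjoint open intervals of length $4s$ in $[-h,h]$, called cells. Place group $b$ as in Lemma 8, translated to the center of cell $b$. Let $r_b^{S}$ and $r_b^{PI}$ be the risks for this group alone. Then $r^{S}\ge\sum_br_b^{S}$, and Lemma 8 gives $r_b^{S}-r_b^{PI}\ge c\log\kappa$ with $c$ independent of $C_1$.

Consider the following rule. If exactly $k_b$ observations fall in cell $b$, apply the permutation-invariant oracle of group $b$ to them. Return every other observation unchanged. Each estimate is within $3s$ of its observation, so the loss on index $j$ is at most

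$$
(|Z_j|+3s)^2\le16s^2+16Z_j^2\,\mathbf 1\{|Z_j|\ge s\}.
$$

Call cell $b$ *spoiled* if the observations in it are not exactly those of group $b$. Only an index with $|Z_j|\ge s$ can leave its cell, and it spoils at most two cells. So the expected number of spoiled cells is at most $4ne^{-s^2/2}$. On an unspoiled cell, the rule agrees with the oracle of that group. By (13),

$$
r^{PI}\le\sum_br_b^{PI}+16s^2\cdot2\kappa\cdot4ne^{-s^2/2}+Cne^{-s^2/4}\le\sum_br_b^{PI}+CK\kappa^{2-C_1^2/4}.
$$

For a large enough $C_1$, the last term is at most $\frac c2K\log\kappa$ for all $\kappa\ge2$. ∎

We can now finish the proof of Theorem 4. If $h\le2C_1\sqrt{\log n}$, apply Lemma 8 with $k=n$ and $a=\min\{h,\sqrt{\log n}\}$. Since $a\ge h/(2C_1)$, the gap is at least $c\min\{h^4,h^2\}$.

Otherwise $K=1$ is admissible in Lemma 9, and we take the largest admissible $K$. If $K=n/2$, the gap is at least $cn$. If not, then $K+1$ violates the condition on $h$, so

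$$
h<4C_1K\sqrt{\log(n/K)}.
$$

Admissibility also gives $K\le h$, and hence $n/K\ge\max\{2,n/h\}$. The gap is then at least

$$
cK\log(n/K)\ge c\,h\sqrt{\log(n/K)}\ge c\,h\sqrt{\log(e+n/h)} .
$$

In every case it is at least $c\,\psi(n,h)$. ∎

## Appendix E. χ²-Information properties

Throughout, write $\nu_j=dP_j/dm$, so that $\sum_j\nu_j=1$.

*Proof of Lemma 1.* The first claim is the data processing inequality for the χ²-divergence. The second follows from its convexity in the second argument. For the third,

$$
T=\int\sum_j\nu_j^2\,dm\le\int\max_j\nu_j\,dm=e^{\mathcal L}.
$$

The maximum is at most the sum over the distinct $P_j$, and each term of this sum integrates to $1$. ∎

*Proof of Lemma 2.* Let $s=k/n$, $N=\sum_{j\in S}\nu_j$ and $w=\sum_{j=1}^n(\nu_j-1/n)^2$. With $0/0=0$,

$$
\chi=\int w\,dm,\qquad\chi(S)=\int\frac{\sum_{j\in S}(\nu_j-N/k)^2}{N}\,dm .
$$

Fix a point of $\mathcal X$. We have $\mathbb EN=s$ and $\operatorname{Var}N=\frac{k(n-k)}{n(n-1)}\,w\le sw$.

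The numerator is at most $\sum_{j\in S}(\nu_j-1/n)^2$, which has mean $sw$. So the event $N\ge s/2$ contributes at most $2w$ to the expected ratio.

The numerator is also at most $N^2$. On the event $N<s/2$, the ratio is therefore at most $s/2$. By Chebyshev's inequality this event has probability at most $4w/s$, so it too contributes at most $2w$. Integrating against $m$ completes the proof. ∎
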